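# What is a bound on the scale worth? An iterated-logarithm law for minimum-risk sequential comparison of two shifted exponential models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider level-$\alpha$ sequential tests for the difference of two shifted exponential locations, with a loss that adds the type II error probability to a sampling cost of order $c=e^{-q}$ per observation. We ask how much risk can be saved when the unknown scales are known to lie between given bounds. Let $\delta$ be the gap between the hypotheses. If the range of the second scale is shorter than $\delta$, a fixed fraction of the risk can be saved. If it contains exactly $K\ge1$ whole steps of length $\delta$, the largest saving that can be guaranteed is, in explicit units, the $K$-fold iterated logarithm of $q$, up to a bounded remainder. The optimum is taken over all sequential tests with adaptive allocation. Without bounds, the savings attainable at all scales are exactly those that grow more slowly than every iterated logarithm, and no family of tests is asymptotically best.

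## 1 Introduction

Minimum lifetimes in reliability and minimum waiting times between storms are often modelled as locations of shifted exponential distributions. The sample size needed to compare two such locations depends on the scales, which are rarely known. Zhuang and Bapat (2022) gave sequential tests with prescribed error probabilities for this problem. Rajput and Joshi (2026) proposed instead to fix the level and to minimize a weighted sum of the type II error probability and the sampling cost. They treat the scales as either known exactly or wholly unknown.

An experimenter usually stands between these extremes, because past records give a range for each scale. Such information has been used to improve particular designs. A known lower bound makes two-stage estimation second-order efficient; see Mukhopadhyay and Duggan (1997) and, for the exponential model, Isogai and Kobayashi (2010). Simons (1968) bounded the cost of not knowing a normal variance by a fixed number of observations. These works do not identify the best possible use of a range. We therefore ask: *under the loss of Rajput and Joshi, what is it worth to know that the scales lie between given bounds?*

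First-order optimality of sequential designs goes back to Chernoff (1959) and Kiefer and Sacks (1963). Finer results are known for finitely many parameter values (Lorden, 1977), most recently for multiple testing (Liu and Song, 2026). For a simple null against an interval of alternatives, Pollak (1978) and Fellouris and Tartakovsky (2012) found the minimax expected information. Its correction term is half a logarithm of the leading term, whatever the length of the interval. In these finer results the error probability is constrained, or averaged over a prior. Here it is charged separately at each nuisance value, and this changes the answer. To our knowledge, a minimax expansion whose depth of iterated logarithm is set by the length of a nuisance range is new.

The contributions are as follows.

1. We find the asymptotically largest saving at each point of a compact set of scales, and one family of tests that attains all these savings together.
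2. We show that the largest guaranteed saving is an iterated logarithm plus $O(1)$. Its depth is the number of steps in the longest arithmetic progression of difference $\delta$ in the range of the second scale.
3. We characterize the savings available without bounds, and deduce an asymptotic inadmissibility theorem.

Section 2 gives a motivating example and Section 3 formulates the problem. Section 4 presents the procedure and the results, Section 5 returns to the example, and Section 6 concludes. The proofs are in the Appendix.

## 2 A Motivating Example on Heavy Precipitation Episodes

Rajput and Joshi (2026) compare the waiting times between heavy precipitation episodes at Seattle ($X$) and Portland ($Y$), using gaps of $\delta=4$ and $\delta=6$ days. Their 110 Portland observations give the scale estimate $22.486$ days. The usual chi-square 95% interval is roughly $[19,27.5]$.

A new study could adopt this interval as the range of the Portland scale. It locates the scale to within about 20%, so one might expect it to recover much of the advantage of a known scale. We shall see that the relevant comparison is between the length of the interval and $\delta$.

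## 3 The Problem Formulation

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent samples with densities $\sigma_i^{-1}e^{-(t-\mu_i)/\sigma_i}$ on $t\ge\mu_i$, for $i=1,2$ respectively. The locations are real, and $\boldsymbol\sigma=(\sigma_1,\sigma_2)$. After subtracting the null difference from every $X_i$, the hypotheses are
$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1=\mu_2+\delta,\qquad \delta>0.$$

A *test* decides at each step, from the past data and possibly at random, which population to sample or whether to stop. Its terminal sample sizes are $N_1,N_2$. All tests below have level $\alpha\in(0,1)$ at every location and scale.

The cost coefficients are $c_i=cw_i$, where $w_1,w_2>0$ are fixed, $w_1+w_2=1$, and $c=e^{-q}$ with $q\to\infty$. A *family* specifies one test for each large $q$. For fixed $A>0$, put
$$\beta(\boldsymbol\sigma)=\sup_{H_1}\mathbb P(\text{accept }H_0),\qquad \Gamma(\boldsymbol\sigma)=\sup_{H_0\cup H_1}\mathbb E\Big[\frac{w_1N_1}{\sigma_1}+\frac{w_2N_2}{\sigma_2}\Big],\qquad R=A\beta+c\,\Gamma,\tag{1}$$
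where the suprema run over locations only. For the rules of Rajput and Joshi the sample sizes have a location-free law, and $R$ is exactly their risk. For general tests the cost must be charged under both hypotheses, since otherwise a test could sample forever under $H_0$.

Define
$$L(\sigma)=\log\Big(1+\frac\delta\sigma\Big),\qquad r(\sigma)=\frac{w_2}{\sigma L(\sigma)},\qquad h(\sigma)=\frac1{L(\sigma)}\sqrt{\frac{2w_1w_2}{\sigma(\sigma+\delta)}}.$$
The *saving* $S(\boldsymbol\sigma)$ of a test is defined by
$$R(\boldsymbol\sigma)=(1-\alpha)\,c\,\big\{r(\sigma_2)\,[\,q-S(\boldsymbol\sigma)\,]+h(\sigma_2)\sqrt q\,\big\}.\tag{2}$$
Theorem 3 justifies this yardstick: setting $S=0$ in (2) gives the first two terms of the best risk attainable with no knowledge of the scales. One unit of saving equals the cost of $(1-\alpha)/L(\sigma_2)$ observations on $Y$.

**Remark 1.** The plug-in rule of Rajput and Joshi cannot serve as the yardstick. With a fixed pilot size $m$ and $\alpha\le1/2$, it stops at $N_2=m$ with probability of order $q^{-(m-1)}$. On that event its conditional type II error is at least $\sigma_2(\sigma_1+\sigma_2)^{-1}e^{-m\delta/\sigma_2}$. Its risk is therefore much larger than their fixed-sample risk, which has order $qe^{-q}$. Thus their Theorem 3(i) does not hold as stated. We use none of their asymptotic results.

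Now suppose it is known that $\boldsymbol\sigma\in\Sigma=\Sigma_1\times\Sigma_2$, where $\Sigma_1,\Sigma_2\subset(0,\infty)$ are nonempty and compact. The *value* of this knowledge is the largest saving that it guarantees:
$$V_q(\Sigma)=\sup_{\text{tests}}\ \inf_{\boldsymbol\sigma\in\Sigma}S(\boldsymbol\sigma).$$
For $\sigma\in\Sigma_2$, define the *depth*
$$k(\sigma)=\max\{j\ge0:\ \sigma,\sigma+\delta,\dots,\sigma+j\delta\in\Sigma_2\},\qquad K=\max_{\sigma\in\Sigma_2}k(\sigma).$$
If $\Sigma_2$ is an interval, then $K=\lfloor\text{length}/\delta\rfloor$. We write $\log^{(j)}$ for the $j$-fold iterated natural logarithm. Finally, let
$$I(z)=z-1-\log z,\qquad I_*(u)=\min_{\tau\in\Sigma_2}I(u/\tau),\qquad \psi(\sigma)=\frac{I_*(\sigma+\delta)}{L(\sigma)+I_*(\sigma+\delta)}.$$
Note that $\psi(\sigma)>0$ exactly when $k(\sigma)=0$.

## 4 A Sequential Strategy with a Scale-Dependent Boundary

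Fix an interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$ containing $\Sigma_1\cup\Sigma_2$. Put
$$m=\lceil q^{3/4}\rceil,\qquad \bar n=\Big\lceil\frac{2q}{\log(1+\delta/(4\overline\sigma))}\Big\rceil,$$
and let $m_0$ be the least integer with $2^{m_0}\ge2q$. The procedure depends on a Borel *profile* $x:(0,\infty)\to[0,\log q]$. We write $Y_{n(1)}$ and $\bar Y_n$ for the minimum and the mean of $Y_1,\dots,Y_n$.

A *search with margin $b$* proceeds as follows. Let $t$ be the current minimum of the $Y$ sample plus $b$. Draw new observations on $X$ one at a time. The search succeeds as soon as one of them is at most $t$. If the first $m_0$ all exceed $t$, with total excess $Q$, allow $\lceil Q/b\rceil$ further draws. If these also exceed $t$, the search fails. This cap uses the two-stage device of Stein (1945).

**Step 0.** With probability $\alpha-1/q$, reject $H_0$ without sampling.

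**Step 1.** Observe $Y_1,\dots,Y_m$. Let $\tilde U$ be the point of $[\underline\sigma,\overline\sigma]$ nearest to $m(\bar Y_m-Y_{m(1)})/(m-1)$.

**Step 2.** Search with margin $2w_1/(h(\tilde U)\sqrt q)$. If the search fails, reject $H_0$. Otherwise let $\xi$ be the successful observation, let $J$ be the number of draws, and put $\lambda=J/\underline\sigma+\sqrt q$.

**Step 3.** Continue sampling $Y$. For $n=m,\dots,\bar n$, compute
$$D_n=\min\{(\xi-Y_{n(1)})^+,\delta\},\qquad v_n=\bar Y_n-\min(\xi,Y_{n(1)}),\qquad \hat\tau_n=v_n+\delta-D_n.$$
Stop and accept $H_0$ as soon as $v_n\in[\underline\sigma/2,2\overline\sigma]$ and
$$n\log(\hat\tau_n/v_n)-\lambda D_n\ \ge\ q-\max\{x(\hat\tau_n),\ nI_*(\hat\tau_n)-\log q\}.\tag{3}$$

**Step 4.** If this has not happened by time $\bar n$, search with margin $\delta/2$. Accept $H_0$ if the search succeeds, and reject it otherwise.

Here $v_n$ and $\hat\tau_n$ are the unrestricted maximum likelihood estimates of $\sigma_2$ under $H_0$ and $H_1$. Thus (3) is a modified generalized likelihood ratio rule.

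### 4.1 Why an Iterated Logarithm?

The following explanation is informal. Suppose that $H_0$ holds with $\sigma_2=\sigma$. The hardest alternative to exclude lowers the location of $Y$ by $\delta$ and raises its scale by $\delta$, which preserves the mean. The sampling cost at scale $\sigma$ therefore pays for the error probability at scale $\sigma+\delta$.

If the type II error at scale $u$ is $e^{-q+x(u)}$, the saving at $\sigma$ is roughly
$$x(\sigma+\delta)-\text{const}\cdot e^{x(\sigma)}.$$
A test can thus gain at one scale by erring more often at the next. Errors outside $\Sigma_2$ are free, so the gain can be of order $q$ at the top of the range. Each step down admits only the logarithm of the gain above it.

### 4.2 Asymptotic Properties

Below, $C$ and $a$ denote positive constants that may change from line to line. They do not depend on $q$, on the test or on the profile, and they are uniform over compact sets of scales. The first two lemmas make the link between $\sigma$ and $\sigma+\delta$ precise, with a bounded error.

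**Lemma 1.** *Every test satisfies the following, where $L,r,h$ are evaluated at $\sigma$.*

(i) *If $\ell\ge0$ and $\beta(\sigma_1,\sigma+\delta)\le e^{-\ell}$, then*
$$\Gamma(\sigma_1,\sigma)\ge(1-\alpha)(r\ell+h\sqrt\ell)-C.$$

(ii) *If $\ell\ge0$, $u>0$ and $\beta(\sigma_1,u)\le e^{-\ell}$, then*
$$\Gamma(\sigma_1,\sigma)\ge\frac{w_2}{\sigma}\cdot\frac{(1-\alpha)\ell-\log2}{L+I((\sigma+\delta)/u)}.$$

Let $x_+(u)$ and $x_-(u)$ be the supremum and infimum of $x$ over the points within $q^{-1/4}$ of $u$.

**Lemma 2.** *For all large $q$, Steps 0–4 define a test of level $\alpha$ at every scale, inside or outside $\Sigma$. For $\boldsymbol\sigma\in\Sigma$, with $r,h,\psi$ evaluated at $\sigma_2$:*

(i) $\beta(\boldsymbol\sigma)\le C\exp\{-q+x_+(\sigma_2)\}$;

(ii) $\Gamma(\boldsymbol\sigma)\le(1-\alpha)\{r[q-x_-(\sigma_2+\delta)]+h\sqrt q\}+C$;

(iii) $\Gamma(\boldsymbol\sigma)\le(1-\alpha)\,r\,(1-\psi)\,q+Cq^{3/4}$.

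**Lemma 3.** *Fix $k\ge1$ and $M>0$. Suppose that a test has $R(\sigma_1,\sigma+k\delta)\le Mcq$, and $S(\sigma_1,\sigma+j\delta)\ge-M$ for $1\le j<k$. Then, for large $q$,*
$$S(\sigma_1,\sigma)\le\log^{(k)}q+C,$$
*where $C$ may depend on $k$ and $M$.*

**Theorem 1 (saving at each scale).**

(i) *Suppose that the saving of a family is bounded below on $\Sigma$ for large $q$. Then, at each $\boldsymbol\sigma\in\Sigma$,*
$$S(\boldsymbol\sigma)\le\begin{cases}\psi(\sigma_2)\,q+O(\sqrt q),&k(\sigma_2)=0,\\[2pt] \log^{(k(\sigma_2))}q+O(1),&k(\sigma_2)\ge1.\end{cases}$$

(ii) *There is a single family, with $S\ge0$ on $\Sigma$ for large $q$, whose saving is asymptotically equivalent to this bound at every $\boldsymbol\sigma\in\Sigma$.*

**Theorem 2 (value of the bounds).** *As $q\to\infty$,*
$$V_q(\Sigma)=\begin{cases}q\,\min_{\Sigma_2}\psi+O(q^{3/4}),&K=0,\\[2pt] \log^{(K)}q+O(1),&K\ge1.\end{cases}$$
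*These values are attained, up to the remainders, by Steps 0–4 with a step-function profile.*

**Theorem 3 (no bounds).** *Let $\boldsymbol\sigma$ range over $(0,\infty)^2$.*

(i) *A family with $R=O(cq)$ at every scale has $S\le\log q+O(1)$ at every scale.*

(ii) *Let $g\ge0$. There is a family that satisfies $S\ge g(q)$ on each compact set, for all large $q$, if and only if $g(q)=o(\log^{(k)}q)$ for every $k\ge1$.*

(iii) *Suppose that the saving $S$ of a family is bounded below on each compact set for large $q$. Then another family has a saving $S'$ with $S'-S\to\infty$, uniformly on compact sets.*

**Remark 2.** The expressions in Theorems 1 and 2 do not involve $\Sigma_1$, so exact knowledge of $\sigma_1$ does not improve them. The lower bounds on the risk use the level condition only at scales in $\Sigma$. The coefficient $\psi$ is the one suggested by Chernoff's first-order theory. The new behaviour occurs at positive depth, where that theory predicts no saving.

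**Remark 3.** Step 0 only spends the available level, and it accounts for the factor $1-\alpha$. The proofs remain valid with $\alpha=1/q$. Step 0 then disappears, so the iterated logarithms are not an effect of randomization.

## 5 Illustration Using the Precipitation Scales

Take $\Sigma_2=[19,27.5]$, as in Section 2. Theorems 1 and 2 give the following leading terms of the saving.

| $\delta$ | $\psi(\sigma_2)q$ on | $\log q$ on | $\log\log q$ on | $V_q(\Sigma)$ |
|---|---|---|---|---|
| 6 | $(21.5,27.5]$ | $[19,21.5]$ | – | $\log q+O(1)$ |
| 4 | $(23.5,27.5]$ | $(19.5,23.5]$ | $[19,19.5]$ | $\log\log q+O(1)$ |

Exact knowledge of $\sigma_2=22.486$ would save the fraction $1-\sigma_2L(\sigma_2)/\delta$ of the risk. This is about 11.4% for $\delta=6$ and 8.0% for $\delta=4$. At the same true scale, the interval saves about 0.26% for $\delta=6$ and a vanishing fraction for $\delta=4$. To guarantee a positive fraction when $\delta=4$, the interval must be shorter than four days, which requires about 500 past observations.

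These figures are evaluations of the limiting formulas, not simulations. For moderate $q$, the bounded remainders may exceed the iterated logarithms.

## 6 Concluding Thoughts

The worth of a range for the scale is governed by its length in units of the gap between the hypotheses. Once the length reaches one unit, the guaranteed saving drops from linear to logarithmic in $q$, and each further unit takes another logarithm. On an unbounded range, errors can always be moved to larger scales, so no family is asymptotically best.

We have not identified the bounded remainder in Theorem 2. For a normal mean, the hardest alternative replaces $\sigma^2$ by $\sigma^2+\delta^2$. This suggests a similar law for sequential $t$-tests, which we leave open.

## Appendix: Proofs

Regard both infinite samples as generated in advance. Then $N_2$ is a stopping time for the $Y$ sequence, given the $X$ sequence and the randomization, and likewise for $N_1$. Wald's identity therefore applies to each sample.

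For a given $\sigma$, write $\tau=\sigma+\delta$. We shall use the identity
$$\frac{r}{L\tau}=\frac{h^2}{2w_1}.\tag{4}$$

For terminal samples with minima $M_1,M_2$ (equal to $+\infty$ for an empty sample), put $D=\min\{(M_1-M_2)^+,\delta\}$, with $D=0$ if $N_2=0$. Then
$$\min(M_1,M_2)+D=\min(M_1,M_2+\delta).\tag{5}$$

### Proof of Lemma 1

For (i), we may assume that $\ell$ is large and that $\Gamma(\sigma_1,\sigma)\le r\ell+h\sqrt\ell$. Then $\mathbb EN_1,\mathbb EN_2\le C\ell$ under $H_0$. Let $\mathcal A$ be the event that $H_0$ is accepted.

*Change of measure.* We average over the location, as in the Hunt–Stein argument (see Kiefer, 1957). Let $p_\mu$ be the likelihood of the terminal data for locations $(\mu,\mu)$ and scales $(\sigma_1,\sigma)$. Let $g_u$ be the likelihood for locations $(u,u-\delta)$ and scales $(\sigma_1,\tau)$. Both are densities with respect to one measure, which incorporates the sampling rule and its randomization.

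Since $0\le D\le\delta$, every data point satisfies
$$\int_0^\delta g_{\mu+D}\,d\mu\le\int_0^{2\delta}g_u\,du.$$
Integrating over $\mathcal A$ shows that some $\mu\in[0,\delta]$ satisfies
$$\mathbb E[\,g_{\mu+D}/p_\mu;\ \mathcal A\,]\le2e^{-\ell},$$
with the expectation taken under $p_\mu$. Fix this $\mu$, and put $p=\mathbb P(\mathcal A)\ge1-\alpha$.

By (5), $g_{\mu+D}>0$ wherever $p_\mu>0$. Direct calculation gives
$$\log\frac{g_{\mu+D}}{p_\mu}=\frac{N_1D}{\sigma_1}+\frac{N_2D}{\tau}-W_{N_2},\qquad W_n=\sum_{j\le n}\Big\{L+\frac\delta\tau\Big(1-\frac{Y_j-\mu}\sigma\Big)\Big\}.$$
Using $y^+\le e^y$ and $N_1D\ge0$, we obtain
$$\mathbb E\big[(\ell+N_2D/\tau-W_{N_2})^+;\ \mathcal A\big]\le2.\tag{6}$$

The increments of $W$ have mean $L$ and variance at most 1. Also $\mathbb Ee^{-W_1}=e^{-\delta/\tau}\le1$, so $e^{-W_n}$ is a supermartingale and $\mathbb E(W_{N_2})^-\le1$. Wald's identity and (6) give
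$$L\,\mathbb EN_2\ge\mathbb E[W_{N_2};\mathcal A]-1\ge p\ell+\tau^{-1}\mathbb E[N_2D;\mathcal A]-3.\tag{7}$$

*Two remainder estimates.* Put $n_0=\ell/L$. We have
$$L(n_0-N_2)^+\le(\ell-W_{N_2})^++\max_{n\le n_0}|W_n-nL|.$$
By (6) and Doob's $L^2$ inequality,
$$\mathbb E[(n_0-N_2)^+;\mathcal A]\le C\sqrt\ell,\qquad\text{and hence}\qquad \mathbb P(\mathcal A,\ N_2<n_0/2)\le C\ell^{-1/2}.\tag{8}$$

Next we show that
$$\mathbb E[N_2(M_2-\mu);\mathcal A]\le C,\tag{9}$$
where the product is read as $0$ if $N_2=0$. Each variable $\epsilon_i=2^i(Y_{2^i(1)}-\mu)/\sigma$, $i\ge0$, is standard exponential. For $N_2\ge1$, define $j$ and $j_0$ by $2^j\le N_2<2^{j+1}$ and $2^{j_0}\le n_0<2^{j_0+1}$. Then
$$\frac{N_2(M_2-\mu)}{\sigma}\le2\epsilon_j\le2|j-j_0|+2\sum_{i\ge0}(\epsilon_i-|i-j_0|)^+.$$
The last sum has mean $\sum_ie^{-|i-j_0|}<3$. Moreover,
$$|j-j_0|\le1+2N_2/n_0+j_0\mathbf 1\{N_2<n_0/2\}.$$
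Since $\mathbb EN_2\le C\ell$ and $j_0\le C\log\ell$, (8) now yields (9).

*The cost of the first sample.* Put $b=2w_1/(h\sqrt\ell)$, which is at most $\delta$ for large $\ell$, and let $T=\min(M_1-\mu,b)$. If $N_2\ge1$, then $D\ge T-(M_2-\mu)$. In all cases, therefore,
$$N_2D\ge n_0T-b(n_0-N_2)^+-N_2(M_2-\mu).$$
By (8) and (9), $\mathbb E[N_2D;\mathcal A]\ge n_0\mathbb E[T;\mathcal A]-C$.

We now use the reservation-value argument of search theory (Weitzman, 1979). We have
$$0\le b-T\le\sum_{i\le N_1}(b-X_i+\mu)^+,$$
and each summand has mean at most $b^2/(2\sigma_1)$. Wald's identity gives $\mathbb E[T;\mathcal A]\ge pb-b^2\mathbb EN_1/(2\sigma_1)$.

Let $\kappa=rn_0/\tau$. By (4), $\kappa b=h\sqrt\ell$ and $\kappa b^2/2=w_1$. Multiplying (7) by $r$, we conclude that
$$\frac{w_2\mathbb EN_2}\sigma\ge pr\ell+\kappa\,\mathbb E[T;\mathcal A]-C\ge p(r\ell+h\sqrt\ell)-\frac{w_1\mathbb EN_1}{\sigma_1}-C.$$
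This proves (i).

Part (ii) is Wald's (1947) information bound. We may assume that $\Gamma(\sigma_1,\sigma)<\infty$. Compare locations $(0,0)$ and scales $(\sigma_1,\sigma)$ with locations $(0,-\delta)$ and scales $(\sigma_1,u)$. The laws of $X$ agree, and the Kullback–Leibler divergence between the laws of $Y$ is $L+I(\tau/u)$. The divergence between the laws of the terminal data is thus $\{L+I(\tau/u)\}\mathbb EN_2$. It is at least the divergence between the laws of $\mathbf 1_{\mathcal A}$, which is at least $(1-\alpha)\ell-\log2$. ∎

### Proof of Lemma 2

*Level.* Under $H_0$, a search with margin $b$ has $t\ge\mu_1+b$. Each draw therefore exceeds $t$ with probability at most $e^{-b/\sigma_1}$. Given that the first $m_0$ draws exceed $t$, the variable $Q/\sigma_1$ is gamma with shape $m_0$. The search thus fails with conditional probability at most
$$\mathbb Ee^{-Q/\sigma_1}=2^{-m_0}\le1/(2q).$$
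Rejection occurs only in Step 0 or after a failed search. Its probability is at most $\alpha$ at every scale.

Under either hypothesis, $t\ge\mu_2\ge\mu_1-\delta$, so $\mathbb E(X-t)^+\le\sigma_1+\delta$ given $t$. Hence, for $\boldsymbol\sigma\in\Sigma$, the conditional expected number of draws in a search is at most
$$C(1+1/b)\log q.\tag{10}$$

*Part (i).* Let $H_1$ hold with scales $(\sigma_1,\sigma_2)\in\Sigma$. Acceptance in Step 4 implies $Y_{\bar n(1)}-\mu_2\ge\delta/2$. This has probability at most $\exp\{-\bar n\delta/(2\overline\sigma)\}\le e^{-q}$.

Consider acceptance in Step 3, with sample sizes $(J,n)$, and drop the subscript $n$. The estimates $v$ and $\hat\tau$ lie in a fixed compact set, so (3) forces $aq\le n\le Cq$. Divide this acceptance event into cells $\mathcal A_j$, according to whether
$$s_j-q^{-1/2}<v\le s_j,\qquad s_j=jq^{-1/2}.$$
There are $O(\sqrt q)$ nonempty cells. On $\mathcal A_j$ we compare the true law with the null law having scales $(\sigma_1,s)$, where $s=s_j$.

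The procedure depends on the data only through their differences from $Y_1$. The density of these differences is the likelihood integrated over a common shift of the two locations. By (5), the ratio of the alternative density to the null density is
$$\frac{J/\sigma_1+n/s}{J/\sigma_1+n/\sigma_2}\,\exp\Big\{\frac{JD}{\sigma_1}-n\log\frac{\hat\tau}v+nI\Big(\frac vs\Big)-nI\Big(\frac{\hat\tau}{\sigma_2}\Big)\Big\}.$$
On $\mathcal A_j$, both the prefactor and $nI(v/s)$ are bounded. Since $\sigma_1\ge\underline\sigma$, (3) bounds the ratio by
$$Ce^{-q-\sqrt qD}\max\big\{e^{x(\hat\tau)-nI(\hat\tau/\sigma_2)},\ q^{-1}e^{nI_*(\hat\tau)-nI(\hat\tau/\sigma_2)}\big\}.$$
The second entry is at most $1/q$, because $\sigma_2\in\Sigma_2$.

For the first entry, put $z=\hat\tau-\sigma_2$, so that $nI(\hat\tau/\sigma_2)\ge2aqz^2$. If $|z|>q^{-1/4}$, then $aqz^2\ge\log q\ge x(\hat\tau)$ for large $q$. Otherwise $x(\hat\tau)\le x_+(\sigma_2)$. In both cases,
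$$x(\hat\tau)-nI(\hat\tau/\sigma_2)\le x_+(\sigma_2)-aqz^2\le x_+(\sigma_2)-\sqrt q\,|z|+C.$$
Also
$$\sqrt q\,(|z|+D)\ge\sqrt q\,|v+\delta-\sigma_2|\ge|j-\sqrt q(\sigma_2-\delta)|-1.$$
The null probability of $\mathcal A_j$ is at most 1. Its probability under $H_1$ is therefore at most
$$Ce^{-q}\big\{e^{x_+(\sigma_2)-|j-\sqrt q(\sigma_2-\delta)|}+q^{-1}\big\}.$$
Summing over $j$ proves (i).

*Cost under $H_1$.* For large $q$, the margin in Step 2 is at most $\delta/2$. Success then requires $Y_{m(1)}-\mu_2\ge\delta/2$, which has probability at most $e^{-am}$. By (10), the expected total number of observations is at most
$$m+C\sqrt q\log q+Cqe^{-am}=O(q^{3/4}).$$
This is below the bounds in (ii) and (iii) for large $q$.

*Cost under $H_0$.* By invariance, take $\mu_1=\mu_2=0$. Write $\sigma=\sigma_2$ and $\ell=q-x_-(\tau)$. We condition throughout on passing Step 0.

Let $t$ be the threshold of the first search, and put $b^*=2w_1/(h(\sigma)\sqrt q)$. The function $1/h$ is Lipschitz on $[\underline\sigma,\overline\sigma]$, and $\mathbb E(\tilde U-\sigma)^2\le C/m$. Consequently,
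$$t\ge aq^{-1/2},\qquad \mathbb E(t-b^*)^2\le C\{m^{-2}+(qm)^{-1}\}\le Cq^{-3/2},\qquad \mathbb Et^2\le C/q.\tag{11}$$

Define $J$ and $\xi$ as if the search had no cap. They agree with the actual values when the search succeeds, and $J$ always bounds the number of draws in Step 2. Given the $Y$ sequence, $J$ is geometric and $\xi$ has a decreasing density on $[0,t]$. Hence
$$\mathbb E[J\mid Y]\le1+\sigma_1/t,\qquad \mathbb E[\xi\mid Y]\le t/2,\qquad \mathbb E[\lambda\xi]\le C.\tag{12}$$

Put $\zeta=q^{-1/4}$, and let $\mathcal G$ be the event that $t\le\zeta/2$ and $|\bar Y_n-\sigma|\le\zeta/2$ for all $n\ge m$. Chernoff bounds give
$$\mathbb P(\mathcal G^c)\le e^{-am\zeta}+2\sum_{n\ge m}e^{-an\zeta^2}=O(q^{-2}).$$
Since $N_2\le\bar n$, the contribution of $\mathcal G^c$ to $\mathbb EN_2$ is $o(1)$.

Let $d=\delta-\min(\xi,\delta/2)$ and $L_d=\log(1+d/\sigma)$. On $\mathcal G$, for all $n\ge m$,
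$$D_n\le\xi,\qquad v_n\le\bar Y_n,\qquad \hat\tau_n=\bar Y_n+d,\qquad |v_n-\sigma|\le\zeta,\qquad |\hat\tau_n-\tau|\le\zeta.\tag{13}$$
In particular, the range condition on $v_n$ holds and $x(\hat\tau_n)\ge x_-(\tau)$. Also $\bar n\log(\hat\tau_{\bar n}/v_{\bar n})\ge2q$, so Step 4 is reached on $\mathcal G$ only if $\lambda\xi>q$. By Markov's inequality, (10) and (12), Step 4 contributes $o(1)$ to the expected cost. Thus
$$w_1\mathbb EN_1/\sigma_1\le\mathbb E[w_1/t]+C.\tag{14}$$

*Part (ii).* By (13) and the convexity of $y\mapsto\log(1+d/y)$, on $\mathcal G$ we have
$$n\log\frac{\hat\tau_n}{v_n}\ge n\log\Big(1+\frac d{\bar Y_n}\Big)\ge W'_n:=\sum_{j\le n}\Big\{L_d+\frac d{\sigma+d}\Big(1-\frac{Y_j}\sigma\Big)\Big\}.$$
Therefore $N_2\le\nu$ on $\mathcal G$, where $\nu=\inf\{n\ge m:W'_n\ge\ell+\lambda\xi\}$.

Condition on $Y_1,\dots,Y_m$ and on the $X$ sequence. The later increments of $W'$ are then i.i.d. with mean $L_d$. All increments are at most $L+1$. Hence $W'_m<\ell$ for large $q$, and the overshoot at $\nu$ is at most $L+1$. Wald's identity gives
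$$\mathbb E\nu\le\mathbb E\,\frac{\ell+\lambda\xi+L+1}{L_d}+\mathbb E\Big[\phi(d)\sum_{j\le m}\Big(\frac{Y_j}\sigma-1\Big)\Big],\qquad \phi(d)=\frac d{(\sigma+d)L_d}.$$

The last sum has mean zero, so $\phi(d)$ may be replaced by $\phi(d)-\phi(\delta)$. By Cauchy–Schwarz and (11), that term is at most $C(m\,\mathbb Et^2)^{1/2}=o(1)$. Taylor's formula gives
$$\frac1{L_d}\le\frac1L+\frac{\xi}{\tau L^2}+C\xi^2.$$
With (11) and (12), it follows that
$$\mathbb EN_2\le\frac\ell L+\frac{q\,\mathbb Et}{2\tau L^2}+C.$$

Combining this with (14) and (4), we bound the conditional cost by
$$r\ell+\mathbb E\Big[\frac{w_1}t+\frac{h^2q\,t}{4w_1}\Big]+C=r\ell+h\sqrt q\,\Big\{1+\mathbb E\frac{(t-b^*)^2}{2tb^*}\Big\}+C.$$
By (11), the last expectation is $O(q^{-1/2})$. The conditional cost is thus at most $r\ell+h\sqrt q+C$. Multiplying by $1-\alpha+1/q$ proves (ii).

*Part (iii).* The function $I_*$ is locally Lipschitz. By (13), on $\mathcal G$,
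$$\log(\hat\tau_n/v_n)+I_*(\hat\tau_n)\ge L+I_*(\tau)-C\zeta.$$
The second entry of the maximum in (3) then shows that, on $\mathcal G$,
$$N_2\le\frac q{L+I_*(\tau)}+Cq^{3/4}+C\lambda\xi.$$
Now use (11), (12), (14) and the identity $w_2/\{\sigma(L+I_*(\tau))\}=r(1-\psi)$. Multiplying by $1-\alpha+1/q$ proves (iii). ∎

### Proof of Lemma 3

For $0\le j\le k$, let $\beta_j$ and $S_j$ be the type II error and the saving at $(\sigma_1,\sigma+j\delta)$. Put $y_j=\max\{0,q+\log\beta_j\}\in[0,q]$. Then
$$\beta_j\le e^{-(q-y_j)},\qquad e^q\beta_j\ge e^{y_j}-1.$$
Apply Lemma 1(i) at $\sigma+j\delta$ with $\ell=q-y_{j+1}$, and use $\sqrt\ell\ge\sqrt q-y_{j+1}/\sqrt q$. By (1) and (2),
$$S_j\le(1+Cq^{-1/2})\,y_{j+1}-ae^{y_j}+C,\qquad 0\le j<k.\tag{15}$$

The assumption on $R$ gives $y_k\le\log q+C$. For $1\le j<k$, the assumption $S_j\ge-M$ and (15) give
$$y_j\le\log(1+y_{j+1})+C.$$
Descending from $j=k$, we obtain $y_1\le\log^{(k)}q+C$. The case $j=0$ of (15) completes the proof. ∎

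### Proof of Theorem 1

*Part (i).* A saving that is bounded below implies $R\le Ccq$ on $\Sigma$. If $k(\sigma_2)\ge1$, apply Lemma 3 with $k=k(\sigma_2)$.

If $k(\sigma_2)=0$, choose $u\in\Sigma_2$ attaining the minimum in $I_*(\sigma_2+\delta)$. Since $\beta(\sigma_1,u)\le Cqe^{-q}$, Lemma 1(ii) gives
$$\Gamma(\boldsymbol\sigma)\ge(1-\alpha)r(1-\psi)q-C\log q.$$
By (2), $S\le\psi q+C\sqrt q$.

*Part (ii).* Lemma 2 and (2) give, for every profile and every $\boldsymbol\sigma\in\Sigma$,
$$S(\boldsymbol\sigma)\ge\max\{x_-(\sigma_2+\delta),\ \psi(\sigma_2)q-Cq^{3/4}\}-C_0e^{x_+(\sigma_2)},\tag{16}$$
with a constant $C_0\ge1$. We construct a profile from two parameters, $\eta\in[1/\log q,1]$ and $\omega\ge0$.

Define decreasing compact sets by
$$F_0=\Sigma_2,\qquad F_{j+1}=\{\sigma\in\Sigma_2:\operatorname{dist}(\sigma+\delta,F_j)\le2\eta\}.$$
By induction, $k(\sigma)\ge j$ implies $\sigma\in F_j$. Also by induction, $\sigma\in F_j$ implies $\operatorname{dist}(\sigma+i\delta,\Sigma_2)\le2i\eta$ for all $i\le j$.

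The continuous function $\max_{i\le K+1}\operatorname{dist}(\sigma+i\delta,\Sigma_2)$ is positive on the compact set $\Sigma_2$. Hence $F_{K+1}=\varnothing$ for small $\eta$, and we take $\eta$ this small. Similarly, each fixed $\sigma\in\Sigma_2$ lies in $F_{k(\sigma)}\setminus F_{k(\sigma)+1}$ once $\eta$ is small enough.

On $F_0\setminus F_1$ we have $\operatorname{dist}(\sigma+\delta,\Sigma_2)>2\eta$. So $\psi\ge2a_0\eta^2$ there, for some $a_0\in(0,1]$ independent of $\eta$. Put
$$x_0=a_0\eta^2q,\qquad x_{j+1}=\log x_j-\omega\quad(0\le j<K),\qquad x_{K+1}=0.$$
For the choices of $\eta$ and $\omega$ used below, and for large $q$, we have $\log q\ge x_1\ge\dots\ge x_{K+1}=0$.

Let $x(u)=x_{j+1}$, where $j$ is the largest index with $\operatorname{dist}(u,F_j)\le\eta$. If there is no such index, let $x(u)=x_1$.

Suppose that $\sigma_2\in F_j\setminus F_{j+1}$, and note that $\eta\ge q^{-1/4}$ for large $q$.

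- Every $u$ within $\eta$ of $\sigma_2$ has $\operatorname{dist}(u,F_j)\le\eta$. Hence $x_+(\sigma_2)\le x_{j+1}$.
- If $j\ge1$, every $u$ within $\eta$ of $\sigma_2+\delta$ has $\operatorname{dist}(u,F_j)>\eta$. Hence $x_-(\sigma_2+\delta)\ge x_j$.
- If $j=0$, then $\psi q-Cq^{3/4}\ge x_0$ for large $q$.

Thus (16) gives, for $\sigma_2\in F_j\setminus F_{j+1}$,
$$S(\boldsymbol\sigma)\ge\begin{cases}(1-C_0e^{-\omega})\,x_j,&j<K,\\ x_K-C_0,&j=K.\end{cases}\tag{17}$$

Now choose $\eta=1/\log q$ and $\omega=\log^{(K+1)}q$. Then $x_j\sim\log^{(j)}q$ for $1\le j\le K$. By (17), $S\ge0$ on $\Sigma$ for large $q$. At a fixed point of depth $j\ge1$, (17) gives $S\ge(1-o(1))\log^{(j)}q$. At a point of depth 0, (16) gives $S\ge\psi q-o(q)$, because $e^{x_1}=o(q)$. Part (i) supplies the matching upper bounds. ∎

### Proof of Theorem 2

For the upper bound, it suffices to consider tests with $S\ge0$ on $\Sigma$. The constants in the proof of Theorem 1(i) are the same for all such tests. Apply that bound at a point of depth $K$ if $K\ge1$, and at a minimizer of $\psi$ if $K=0$.

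For the lower bound when $K=0$, use (16) with $x\equiv0$. When $K\ge1$, use the profile above with a small fixed $\eta$ and $\omega=\log(2C_0)$. Then $x_j=\log^{(j)}q+O(1)$ for $1\le j\le K$. For large $q$ we also have $x_j/2\ge x_K$ whenever $j<K$. By (17),
$$\inf_\Sigma S\ge x_K-C_0=\log^{(K)}q-O(1).\qquad∎$$

### Proof of Theorem 3

Part (i) is Lemma 3 with $k=1$.

Suppose that the saving of a family is bounded below on each compact set for large $q$. Lemma 3, applied with $k+1$ in place of $k$, shows that on each compact set
$$\sup S^+\le\log^{(k+1)}q+O(1)=o(\log^{(k)}q)\qquad\text{for every }k\ge1.\tag{18}$$
This proves necessity in (ii).

For the remaining assertions, let $\Sigma^n=[1/n,n+\delta]^2$, whose maximal depth $K_n$ is at least 1. For (ii), put $g_n=g$. For (iii), put $g_n(q)=\sup_{\Sigma^n}S^+$. In both cases $g_n=o(\log^{(K_n)}q)$, by assumption or by (18).

By Theorem 2, we can choose $q_n\uparrow\infty$ so that, for every $q\ge q_n$, some test has saving at least $g_n(q)+n$ throughout $\Sigma^n$. By Lemma 2, this test has level $\alpha$ at every scale. Use it for $q_n\le q<q_{n+1}$. Every compact set lies in $\Sigma^n$ for all large $n$, so the resulting family proves both sufficiency in (ii) and part (iii). ∎
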